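\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Gc}{\mathcal G}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disc}{disc}
\title{Stable Reconstruction of Spherical Harmonic Expansions\\ Without Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The degree-$q$ spherical harmonic expansion of a function on $\Sp^{d-1}$ cannot be recovered from fewer samples than it has coefficients. We prove that, for every fixed $d\ge3$, exactly that many independent uniform samples suffice at the cost of only polylogarithmically many digits. With high probability, the Lebesgue constant and the condition number of the square system are $\exp(\log^{O(1)}q)$. On the circle they are $\exp(\Omega(\sqrt q))$. Our bound also holds for total-degree interpolation at independent Chebyshev-distributed points in a ball or simplex of dimension at least two. These results follow from a deterministic law: for nodes that are not extremely close to a singular configuration, the logarithm of the Lebesgue constant equals a spherical cap discrepancy, up to polylogarithmic factors. The main tool is a formula for the response of the leverage function to a bounded measurable weight.
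\end{abstract}

\section{Introduction}
Functions on the sphere are commonly represented by low-degree spherical harmonics, whose coefficients must be estimated from point values. Let $\beta_q$ be the dimension of the space of spherical harmonics of degree at most $q$ on $\Sp^{d-1}$. Zandieh, Han and Avron~\cite{ZHA} showed that $O(\beta_q\log\beta_q)$ uniform samples recover the degree-$q$ expansion with constant relative error, and that no algorithm succeeds with fewer than $\beta_q$. Their experiments for $d=3,4$ suggest more: the test error falls below $10^{-12}$ once the number of samples is about $\beta_q$.

In exact arithmetic this is no surprise, since $\beta_q$ random points almost surely determine a polynomial of degree $q$. The real question is how much the reconstruction amplifies noise, rounding errors and the higher harmonics.

\begin{problem}[Informal Version of Problem~\ref{p:formal}]
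How stable is reconstruction from exactly $\beta_q$ independent uniform samples?
\end{problem}

On the circle it is very unstable~\cite{TW}. Some arcs receive about $\sqrt q$ fewer points than their share, and the error grows exponentially in this deficit. On $\Sp^2$ a hemisphere has a deficit of order $q$, so one might expect worse. We show that the opposite is true.

\subsection{Our Main Results}
\begin{theorem}[Informal Version of Theorem~\ref{t:random}]
Fix $d\ge3$. With probability at least $1-\delta$, interpolation at $\beta_q$ independent uniform points of $\Sp^{d-1}$ amplifies errors by at most $\exp(\log^C(q/\delta))$, where $C=C(d)$. The same holds in the ball and the simplex of dimension $d-1$, with points drawn from the Chebyshev measure.
\end{theorem}

What matters is the deficit of a region divided by the size of its boundary, measured in wavelengths. For random points this ratio is at most logarithmic precisely when $d\ge3$.

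\begin{theorem}[Informal Version of Theorems~\ref{t:det} and~\ref{t:lower}]
Let $X$ be a set of $\beta_q$ nodes. Let $b\ge1$ be the least number such that every cap of radius $r$ contains its share of $X$ up to an error $b(b+qr)^{d-2}$. Unless $X$ is quasi-polynomially close to being singular, the logarithm of its Lebesgue constant equals $b$, up to factors polylogarithmic in $q$.
\end{theorem}

In particular, every evenly spread set of $\beta_q$ points becomes a stable interpolation set after a polynomially small random perturbation. Our exponents depend on $d$ and are not optimized. We do not prove a polynomial bound for random nodes.

The proof has three parts. First, the samples can be reweighted so that the leverage function is polynomially bounded near each of them, although the weights might vary enormously. Second, the weighted leverage measure is an approximately linear function of the logarithm of the weights, through a nonlocal elliptic operator. Third, with no oversampling that measure is the counting measure of the nodes. The discrepancy therefore controls the weights through a maximum principle.

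\subsection{Related Work}
Least squares with independent samples is stable under logarithmic oversampling~\cite{CDL,FHJU,ZHA}. Without oversampling, polynomial stability is known for carefully dependent nodes, such as Fekete points~\cite{SW} or adaptively drawn points~\cite{CD}. Some growth is unavoidable: for $d\ge3$, bounded condition numbers are impossible even with $(1+o(1))\beta_q$ nodes~\cite{Hu}. Deterministic bounds for multivariate Vandermonde matrices~\cite{KNS,FY} require separation or a high degree, and do not reach square random systems. Tucci and Whiting~\cite{TW} proved the $\exp(c\sqrt q)$ instability on the circle. We have found no subexponential bound in the literature for the square random system when $d\ge3$. On the necessary side, good nodes are known to satisfy density conditions and to equidistribute~\cite{Ma,MO,BBW}.

Several of our tools have classical sources. Lemma~\ref{l:weights} adapts Rump's relation between diagonal scaling and distance to singularity~\cite{Ru}. Theorem~\ref{t:response} is a nonasymptotic relative of the Szeg\H{o}--Widom theorem~\cite{Wi}, and it uses outer functions as in prediction theory~\cite{HL}. Localization by rapidly decaying polynomials is standard for Christoffel functions~\cite{MNT}. Our final dimension count follows the idea of Landau~\cite{La}.

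\section{Mathematical Preliminaries}
Fix $d\ge3$, put $n=d-1$ and $\Sp=\Sp^{d-1}$, and let $q\ge3$. Constants $c,C>0$ depend only on $d$. Throughout, $L$ is an integer with $L\ge C_0\log q$. Here $C_0=C_0(d)$ is so large that $L$ dominates our constants and $e^L$ dominates the fixed powers of $qL$ that occur.

Let $\mu$ be the uniform probability measure, and let $B(x,r)$ be the closed cap of geodesic radius $r$. Let $\Hc_\ell$ be the complex spherical harmonics of degree $\ell$, an irreducible representation of $SO(d)$, and put $\Pi_\ell=\bigoplus_{j\le\ell}\Hc_j$. Their dimensions satisfy $\alpha_\ell\asymp\ell^{n-1}$, $\beta_\ell\asymp\ell^n$ and $0\le\alpha_{\ell+1}-\alpha_\ell\le C\ell^{n-2}$ for $\ell\ge1$.

Unless stated otherwise, $V$ is a space spanned by real polynomials with
\[\Pi_q\subseteq V\subseteq\Pi_{q+d},\qquad N=\dim V.\]
The main case is $V=\Pi_q$. The extra freedom is used for the ball and the simplex.

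\subsection{Weighted Leverage Functions}
\begin{defn}[Admissible Measure]
A measure is \emph{$A$-admissible} if it is given as $\nu=e^{-H}\nu_0$, where $H$ is Borel, $0\le H\le A$, $\nu_0\ge\mu$ and $\nu_0(\Sp)\le e^A$.
\end{defn}

Write $\|f\|_\nu$ for the $L^2(\nu)$ norm. The \emph{leverage function} and \emph{leverage measure} are
\[\tau_V^\nu(x)=\max_{0\ne f\in V}\frac{|f(x)|^2}{\|f\|_\nu^2},\qquad \sigma_V^\nu=\tau_V^\nu\,\nu.\]
Equivalently, $\tau_V^\nu=\sum|f_i|^2$ for a $\nu$-orthonormal basis, so $\sigma_V^\nu$ has mass $N$. The leverage function increases with $V$ and decreases with $\nu$. Multiplying $\nu$ by a constant does not change $\sigma_V^\nu$. A subscript $\ell$ refers to the space $\Pi_\ell$. By rotation invariance, $\tau_\ell^\mu\equiv\beta_\ell$, as in~\cite{ZHA}.

Let $F_\ell(\nu)$ be the logarithm of the Gram determinant, in $L^2(\nu)$, of a $\mu$-orthonormal basis of $\Pi_\ell$. For bounded real $\phi$,
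\begin{equation}\label{e:convex}
\int\phi\,d\sigma_\ell^\nu\le F_\ell(e^\phi\nu)-F_\ell(\nu)\le\int\phi\,d\sigma_\ell^{e^\phi\nu}.
\end{equation}
To see this, diagonalize the two inner products simultaneously and apply Jensen's inequality to each basis vector. The \emph{excess} of an admissible measure is
\[E_\ell(\nu)=F_\ell(\nu)/\beta_\ell+\int H\,d\mu.\]
The AM--GM inequality gives $F_\ell(\nu_0)\le\beta_\ell\log\nu_0(\Sp)$. Together with \eqref{e:convex}, this yields
\begin{equation}\label{e:excess}
0\le E_\ell(\nu)\le\log\nu_0(\Sp)+\int H\,d\mu-\frac1{\beta_\ell}\int H\,d\sigma_\ell^\nu.
\end{equation}

\begin{lemma}[Locality]\label{l:local}
Let $A\ge L$, $\ell\le Cq$, $0<s\le\pi$ and $x\in\Sp$. There is a polynomial $\chi$ of degree at most $20A/s$, with $0\le\chi\le1=\chi(x)$, such that the following holds. If two $A$-admissible measures $\nu,\nu'$ agree on $B(x,s)$, then $\|\chi f\|_{\nu'}^2\le(1+e^{-L})\|f\|_\nu^2$ for all $f\in\Pi_\ell$. Hence $\tau_{\ell'}^{\nu'}(x)\ge(1-e^{-L})\tau_\ell^\nu(x)$ whenever $\ell'\ge\ell+20A/s$.
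\end{lemma}

\subsection{Great Circles and Zonal Kernels}
A great circle is a map $\gamma(\theta)=u\cos\theta+v\sin\theta$ with $u,v$ orthonormal, and $\E_\gamma$ averages over uniform $(u,v)$. Let $\hat f_\gamma(j)$ be the $j$th Fourier coefficient of $f\circ\gamma$. The linear form $e_\gamma(x)=\langle u,x\rangle+i\langle v,x\rangle$ satisfies $|e_\gamma|\le1$, $e_\gamma^j\in\Hc_j$ and $e_\gamma(\gamma(\theta))=e^{i\theta}$.

Let $|\partial|$ be the Fourier multiplier $|j|$ on the circle. Define $\Dc f(x)$ as the average of $|\partial|(f\circ\gamma)(0)$ over the circles with $\gamma(0)=x$. The singular integral formula for $|\partial|$ gives
\begin{equation}\label{e:D}
\Dc f(x)=\mathrm{p.v.}\!\int\bigl(f(x)-f(y)\bigr)\Jc(x,y)\,d\mu(y),\qquad \Jc=\frac{c}{\sin^2(\theta/2)\sin^{n-1}\theta},
\end{equation}
where $\theta=\dist(x,y)$. Thus $\Jc\ge c\,\theta^{-n-1}$ and $\int_{\theta>r}\Jc\,d\mu(y)\le C/r$.

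The Fej\'er kernel $\varphi_m(x,y)=\bigl(\sin(m\theta/2)/(m\sin(\theta/2))\bigr)^2$ is a polynomial of degree $m-1$ in $\langle x,y\rangle$. It is at most $\min\{1,(\pi/m\theta)^2\}$. Let $\kappa_m$ be $\varphi_m^L$, normalized to have $\mu$-integral one in each variable, so that $\kappa_1=1$. Convolutions $\kappa_m*$ commute with each other and with $\Dc$.

\begin{lemma}[Kernel Estimates]\label{l:kernel}
Let $1\le m\le q$, $\kappa=\kappa_m(x,\cdot)$ and $\theta=\dist(x,\cdot)$.
\begin{enumerate}
\item[(a)] $\kappa\le C(mL)^n$ and $\kappa\le CL^nm^{-1}\Jc(x,\cdot)$.
\item[(b)] Where $\theta\ge100/m$, the function $\kappa$ and its first two derivatives along great circles have modulus at most $e^{-2L}$.
\item[(c)] $\int|\Dc\kappa|\,d\mu\le2mL$, and $\int_{\theta>r}|\Dc\kappa|\,d\mu\le C/r$ for $r\ge200/m$. Where $\theta\ge200/m$, we have $\Dc\kappa\le-c\,\theta^{-n-1}$.
\end{enumerate}
\end{lemma}

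Both lemmas are proved in Appendix~\ref{a:poly}.

\section{Reconstruction from the Minimal Number of Samples}
For nodes $X=(x_1,\dots,x_N)$, let $P(X)=\det[f_i(x_j)]$, where $(f_i)$ is a fixed real basis of $V$. If $P(X)\ne0$, there are Lagrange polynomials $\lambda_j\in V$ with $\lambda_j(x_i)=\delta_{ij}$.

\begin{problem}\label{p:formal}
Estimate the \emph{Lebesgue constant} $\Lambda(X)=\max_x\sum_j|\lambda_j(x)|$, which is the uniform norm of the interpolation operator. In particular, estimate it for independent uniform nodes.
\end{problem}

\begin{defn}[Discrepancy and Nondegeneracy]
Let $\disc(X)$ be the least $b\ge1$ such that
\[\bigl|\#(X\cap B(x,r))-N\mu(B(x,r))\bigr|\le b\,(b+qr)^{n-1}\quad\text{for all }x,r.\]
Call $X$ \emph{$L$-nondegenerate} if $P(X)\ne0$ and $|P(Y)|\le2|P(X)|$ whenever $\dist(x_j,y_j)\le e^{-L}$ for all $j$.
\end{defn}

Nondegeneracy is a weak condition. It says nothing about the size of $P(X)$, and very little randomness ensures it.

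\subsection{Reweighting the Samples}
In this subsection, $V$ may be any subspace of $\Pi_{q+d}$ spanned by real polynomials.

\begin{lemma}[Random Nodes are Nondegenerate]\label{l:nondeg}
Let the $x_j$ be independent, each uniform on some cap of radius at least $\varsigma\in(0,1]$. If $L\ge C\log(q/(\varsigma\delta))$, then $X$ is $L$-nondegenerate with probability at least $1-\delta$.
\end{lemma}

The proof is in Appendix~\ref{a:random}.

\begin{lemma}[Existence of Weights]\label{l:weights}
If $X$ is $L$-nondegenerate, there are $w_j>0$ such that $\sum_jw_j\lambda_j(y)^2\le36N^5w_i$ for all $i$ and all $y\in B(x_i,e^{-L})$.
\end{lemma}
\begin{proof}
The matrix with entries $\max_{B(x_i,e^{-L})}\lambda_j^2$ is positive. Let $w$ be its Perron vector and $R$ its Perron eigenvalue. It suffices to show that $R\le36N^5$.

For each $i$ there are $y_i\in B(x_i,e^{-L})$ and $j$ with $w_j\lambda_j(y_i)^2\ge Rw_i/N$. Let $f=\sum_j\xi_j\sqrt{w_j}\lambda_j$, with $\xi_j$ independent and uniform on $[-1,1]$. Then $|f(x_i)|\le\sqrt{w_i}$, and $|f(y_i)|>\sqrt{Rw_i}/(2N^{3/2})$ except with probability at most $1/(2N)$. So some nonzero $f$ satisfies $f(x_i)=t_if(y_i)$ for all $i$, with $|t_i|\le t:=2N^{3/2}/\sqrt R$.

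The determinant of the functionals $f\mapsto f(x_i)-t_if(y_i)$ therefore vanishes. Expanding it by multilinearity gives $|P(X)|\le2|P(X)|((1+t)^N-1)$. Hence $t\ge1/(3N)$.
\end{proof}

The function $\sum_jw_j\lambda_j^2$ is the leverage function of the measure $\sum_jw_j^{-1}\delta_{x_j}$. Our task is to show that it does not vary much.

\subsection{Response of the Leverage Function to a Weight}
\begin{theorem}[Linear Response]\label{t:response}
Let $\nu=e^{-H}\nu_0$ be $A$-admissible, let $\ell\ge2$ and $1\le m\le\ell$, and let $\psi\in\Pi_m$ be real. Then
\[\Bigl|\int\psi\,d\sigma_\ell^\nu-\beta_\ell\int\psi\,d\mu+\frac{\alpha_\ell}2\int H\,\Dc\psi\,d\mu\Bigr|\le Cm\ell^{n-1}\|\psi\|_\infty\Bigl(E_\ell(\nu)+\log\ell+\frac{Am}\ell\Bigr).\]
\end{theorem}

No smoothness of $H$ is required. The proof uses one lemma, proved in Appendix~\ref{a:response}.

\begin{lemma}[Monotonicity in the Degree]\label{l:mono}
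In the setting of Theorem~\ref{t:response}, with $k=\beta_{\ell+m}-\beta_\ell$, we have $F_{\ell+m}(\nu)-F_\ell(\nu)\le k\bigl(F_\ell(\nu)/\beta_\ell+C\log\ell\bigr)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:response}]
Assume $\|\psi\|_\infty=1$. Put $M=\alpha_\ell$, and for complex $|\zeta|\le1/2$ put $g=1+\zeta\psi$ and $\phi=\log|g|^2$. We estimate volumes in the quotient $\Pi_{\ell+m}/g\Pi_\ell$ by restricting to $M$ great circles.

\emph{Choosing the circles.} The functional $f\mapsto\hat f_\gamma(\ell)$ on $\Hc_\ell$ has norm at least one, as $f=e_\gamma^\ell$ shows. By Schur's lemma, $\E_\gamma|\hat f_\gamma(\ell)|^2\ge\|f\|_\mu^2/M$ on $\Hc_\ell$. Choose $\gamma_1,\dots,\gamma_M$ to maximize the modulus of the determinant of these functionals. By Cramer's rule, each element $p_i$ of the dual basis has $\ell$th coefficient of modulus at most one on every circle. So $\|p_i\|_\mu^2\le M$.

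Consider the $mM$ functionals $f\mapsto\hat f_{\gamma_i}(\ell+j)$, $1\le j\le m$. They vanish on $\Pi_\ell$. Their matrix on the polynomials $p_ie_{\gamma_i}^j$ is triangular with unit diagonal. By Hadamard's inequality, their Gram determinant on $(\Pi_{\ell+m},\|\cdot\|_\mu)$ is at least $M^{-mM}$. Add $k-mM$ further functionals, given by $\mu$-inner products with orthonormal vectors of $\Pi_{\ell+m}\ominus\Pi_\ell$ orthogonal to the previous ones. Rotate the whole system by a uniform random rotation, and call the result $T_1,\dots,T_k$. Each circle is now uniformly distributed.

\emph{A determinant identity.} Let $G_\nu(\zeta)$ be the logarithm of the Gram determinant of the functionals $f\mapsto T_a(f/g)$ on $(\Pi_{\ell+m},\|\cdot\|_\nu)$. By the Cauchy--Binet formula, $G_\mu$ is subharmonic. Moreover $G_\mu(0)\ge-k\log M$ and $G_\mu\le k\log(4\beta_{\ell+m})$. For every rotation, therefore,
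\begin{equation}\label{e:Gmu}
\int_0^{2\pi}|G_\mu(e^{it}/2)|\,dt\le Ck\log\ell.
\end{equation}
When $G_\mu(\zeta)$ is finite, the common kernel of the functionals is $g\Pi_\ell$. The Schur complement formula then shows that $G_\nu+F_{\ell+m}(\nu)-F_\ell(e^\phi\nu)$ does not depend on $\nu$. With \eqref{e:convex}, we obtain
\begin{equation}\label{e:identity}
\int\phi\,d\sigma_\ell^\nu\le F_\ell(e^\phi\nu)-F_\ell(\nu)=F_{\ell+m}(\nu)-F_\ell(\nu)+F_\ell(e^\phi\mu)+G_\nu-G_\mu.
\end{equation}
Since $g\Pi_\ell\subseteq\Pi_{\ell+m}$, we have $\sigma_\ell^{e^\phi\mu}\le\beta_{\ell+m}\mu$. So this measure is within $2k$ of $\beta_\ell\mu$ in total variation, and \eqref{e:convex} gives
\begin{equation}\label{e:Fmu}
F_\ell(e^\phi\mu)\le\beta_\ell\int\phi\,d\mu+Ck.
\end{equation}

\emph{One circle.} On $\gamma=\gamma_i$ use the variable $z=e^{-i\theta}$, and integrate against $d\theta/2\pi$. Both $\tilde f=z^{\ell+m}(f\circ\gamma)$ and $\tilde g=z^m(g\circ\gamma)$ are polynomials in $z$. By Rouch\'e's theorem, $\tilde g$ has $m$ zeros $z_1,\dots,z_m$ in the unit disc, and it has none on the boundary. The $m$ functionals of this circle are $\tilde f\mapsto\int z^j\tilde f/\tilde g$. On the Hardy space $\mathsf H^2$ they have norm at most $2$ and vanish on $\tilde g\mathsf H^2$.

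Let $O$ be the outer function with $|O|^2=e^{H\circ\gamma}$. Then $\|\tilde f/O\|_{\mathsf H^2}^2\le t_\gamma\|f\|_\nu^2$, where $t_\gamma=\int(\tau_{\ell+m}^\nu e^{-H})\circ\gamma$ has expectation at most $\beta_{\ell+m}$. Multiplication by $O$ on $\mathsf H^2/\tilde g\mathsf H^2$ has determinant $\prod_aO(z_a)$. Hence the log-determinant of this circle's block of the Gram matrix is at most
\[m\log(4t_\gamma)+\sum_a\log|O(z_a)|^2=m\log(4t_\gamma)+\int(H\circ\gamma)\,Q,\]
where $Q$ is the sum of the Poisson kernels of the $z_a$.

Now $g\circ\gamma$ is $\prod_a(1-z_a/z)$ times a polynomial in $z$ with no zeros in the closed disc. So the $j$th Fourier coefficient of $\log g\circ\gamma$ is $c_j=-\sum_az_a^j/j$ for $j\ge1$. It follows that
\[Q=m-2\operatorname{Re}\sum_{j\ge1}jc_je^{ij\theta}.\]
The average of $Q$ over the two orientations of the circle is $m-\frac12|\partial|(\phi\circ\gamma)$.

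\emph{Conclusion.} There are $k-mM\le Ckm/\ell$ remaining functionals, each of squared norm at most $4e^A$. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Averaging over the rotation, we get
\[\E G_\nu\le k\int H\,d\mu-\frac M2\int H\,\Dc\phi\,d\mu+Ck(\log\ell+Am/\ell).\]
Insert this bound, \eqref{e:Fmu} and Lemma~\ref{l:mono} into \eqref{e:identity}:
\[\int\phi\,d\sigma_\ell^\nu-\beta_\ell\int\phi\,d\mu+\frac M2\int H\,\Dc\phi\,d\mu\le Ck\Bigl(E_\ell(\nu)+\log\ell+\frac{Am}\ell\Bigr)+\E|G_\mu(\zeta)|.\]
Finally, set $\zeta=e^{it}/2$ and integrate against $(1\pm\cos t)\,dt/2\pi$. This turns $\phi$ into $\pm\psi/2$, and \eqref{e:Gmu} finishes the proof.
\end{proof}

The error in Theorem~\ref{t:response} is spread over the whole sphere, so it would swamp a single small cap. We localize it by covering the sphere with rotated copies of that cap (Appendix~\ref{a:response}).

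\begin{lemma}[Local Linear Response]\label{l:locresp}
Let $0<\eta\le1/L$ and $\ve=\eta^{6d}$. Suppose that $L\le\ve A$ and $mA\le\ve q$, where $m$ is a positive integer. Let $\nu=e^{-H}\nu_0$ be $A$-admissible with $\nu_0(\Sp)\le e^{\ve A}$. Suppose that every cap $B$ of radius at least $1/m$ satisfies
\begin{equation}\label{e:hyp}
N\int_BH\,d\mu-\int_BH\,d\sigma_V^\nu\le\ve AN\mu(B).
\end{equation}
Then $\bigl|\kappa_m*\sigma_V^\nu-N+\frac{\alpha_q}2\Dc(\kappa_m*H)\bigr|\le\eta\,mAq^{n-1}$ everywhere on $\Sp$.
\end{lemma}

\subsection{Stability of the Square System}
\begin{proposition}[The Weights are Flat]\label{p:flat}
Let $P(X)\ne0$, let $w_j>0$, and put $H=\log\sum_jw_j\lambda_j^2$. If $H\le H(x_j)+L$ on $B(x_j,e^{-L})$ for every $j$, then $\max H-\min H\le L^C\disc(X)$. Consequently $\log\Lambda(X)\le L^C\disc(X)$.
\end{proposition}

We prove this in Appendix~\ref{a:flat}. Combined with Lemma~\ref{l:weights}, it gives our deterministic bound.

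\begin{theorem}[Discrepancy Bounds the Lebesgue Constant]\label{t:det}
If $X$ is $L$-nondegenerate, then $\log\Lambda(X)\le L^C\disc(X)$.
\end{theorem}

\begin{theorem}[Interpolation at Random Nodes]\label{t:random}
Let $0<\delta<1$ and $\Gamma=\exp(\log^C(q/\delta))$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For $\beta_q$ independent uniform points of $\Sp$ and $V=\Pi_q$, we have $\Lambda\le\Gamma$.
\item[(b)] Draw $\binom{q+n}n$ independent points in the unit ball of $\mathbb R^n$ with density proportional to $(1-|y|^2)^{-1/2}$. Interpolation by polynomials of total degree at most $q$ has $\Lambda\le\Gamma$. The same holds in the simplex $\{y\in\mathbb R_+^{n+1}:\sum y_a=1\}$ with density proportional to $\prod y_a^{-1/2}$.
\item[(c)] Take any $\beta_q$ points $X_0$ of $\Sp$, and move each to an independent uniform point within distance $\varsigma\in(0,1/q]$. Then $\log\Lambda\le\disc(X_0)\log^C(q/(\varsigma\delta))$.
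\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:random}. Now run the kernel algorithm of~\cite{ZHA} with exactly $\beta_q$ samples. Below, $P_d^\ell$ is the Gegenbauer polynomial with $P_d^\ell(1)=1$, and $K(x,y)=\sum_{\ell\le q}\alpha_\ell P_d^\ell(\langle x,y\rangle)$.
\begin{enumerate}
\item Draw independent uniform points $x_1,\dots,x_{\beta_q}$ and query $\mathbf f=(f(x_j))_j$.
\item Solve $\mathbf K\mathbf z=\mathbf f$, where $\mathbf K=[K(x_i,x_j)]$.
\item Return $y=\sum_jz_jK(x_j,\cdot)$.
\end{enumerate}

\begin{corollary}[Reconstruction Without Oversampling]
With probability at least $1-\delta$, the matrix $\mathbf K$ has condition number at most $\beta_q^2\Gamma^2$. On the same event, for every continuous $f$ and all sample errors of size at most $\epsilon$,
\[\|y-f\|_\infty\le(1+\Gamma)\min_{p\in\Pi_q}\|f-p\|_\infty+\Gamma\epsilon.\]
For a fixed $f\in L^2(\mu)$ with degree-$q$ expansion $f^{(q)}$, exact samples give $\|y-f^{(q)}\|_\mu^2\le(\beta_q\Gamma^2/\delta)\|f-f^{(q)}\|_\mu^2$ with probability at least $1-2\delta$.
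\end{corollary}
\begin{proof}
By the addition theorem, $\mathbf K=\Phi\Phi^*$, where $\Phi$ evaluates a $\mu$-orthonormal basis at the nodes. We have $\|\Phi\|\le\beta_q$ and $\|\Phi^{-1}\|\le\Lambda$. The output is the interpolant, which gives the uniform bound. For the last claim, apply Markov's inequality to $\sum_j|(f-f^{(q)})(x_j)|^2$.
\end{proof}

\section{Lower Bounds on the Lebesgue Constant}
Both hypotheses behind Theorem~\ref{t:det} are necessary.

\begin{theorem}[Lower Bound]\label{t:lower}
If $P(X)\ne0$, then $\disc(X)\le(\log q)^C\log(2\Lambda(X))$. Moreover, $X$ is $L$-nondegenerate for every $L\ge\log\Lambda(X)+C\log q$.
\end{theorem}

We prove this in Appendix~\ref{a:lower}. Thus a sequence of node sets has quasi-polynomial Lebesgue constants \emph{if and only if} it has polylogarithmic discrepancy and is $L$-nondegenerate for a polylogarithmic $L$.

\paragraph{The circle.} The assumption $d\ge3$ in Theorem~\ref{t:random} cannot be dropped~\cite{TW}. For $2q+1$ uniform angles $\theta_j$,
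\[\log|\lambda_1(\theta_1+\pi)|=\sum_{j\ne1}\log\bigl|\cot\bigl((\theta_j-\theta_1)/2\bigr)\bigr|.\]
The terms are independent, identically distributed and symmetric, with finite positive variance. By the central limit theorem, $\Lambda\ge e^{c\sqrt q}$ with probability at least $0.4$ for large $q$.

\appendix
\section{Properties of Spherical and Trigonometric Polynomials}\label{a:poly}
We use two classical inequalities for a trigonometric polynomial $T$ of degree $\ell$~\cite{BE}. Bernstein's inequality is $\|T'\|_\infty\le\ell\|T\|_\infty$. Markov's inequality on an arc $I$ is $\max_I|T'|\le C\ell^2|I|^{-1}\max_I|T|$.

\begin{proof}[Proof of Lemma~\ref{l:local}]
Take $\chi=\varphi_m(x,\cdot)^{\lceil A\rceil}$ with $m=\lceil e\pi/s\rceil$. Outside $B(x,s)$ we have $\chi^2\le e^{-4A}$. Also $|f|^2\le\beta_\ell e^A\|f\|_\nu^2\le e^{2A}\|f\|_\nu^2$ and $\nu'(\Sp)\le e^A$. So the outside contributes at most $e^{-A}\|f\|_\nu^2$, and the inside contributes at most $\|f\|_\nu^2$.
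\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kernel}]
Bernstein's inequality gives $\int\varphi_m^L\,d\mu\ge c(mL)^{-n}$. Since $\varphi_m^L\le\min\{1,(\pi/m\theta)^{n+1}\}$, part (a) follows. The quantities in (b) are at most $C(mL)^{n+2}(\pi/100)^{2L-4}$.

For $T$ of degree at most $mL$, the function $|\partial|T$ is $mL$ times the difference between $T$ and a Fej\'er mean of $T$. So $\||\partial|T\|_1\le2mL\|T\|_1$, which gives the first claim in (c).

Now evaluate \eqref{e:D} at a point $y$ with $\theta\ge r\ge200/m$. By (b), the cap $B(y,r/2)$ contributes $O(e^{-2L})$. The rest is at most $\int_{\dist(y,z)>r/2}(\kappa(y)+\kappa(z))\Jc\,d\mu(z)$ in modulus, and this has integral at most $C/r$ in $y$. Finally, take $r=200/m$. The term with $\kappa(y)$ is $O(me^{-2L})$. The term with $-\kappa(z)$ is at most $-c\,\theta^{-n-1}$, because most of the mass of $\kappa$ lies in $B(x,100/m)$.
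\end{proof}

\begin{lemma}[Growth]\label{l:growth}
Let $T$ be a vector-valued trigonometric polynomial in $D$ variables, of degree at most $\ell$ in each. Put $u=\log\|T\|$ and $u^*=\sup_{\mathbb R^D}u$. If $\omega:=2Dr/r'\le1$, then
\[\max_{v\in\mathbb C^D,\ |v|_\infty\le r}u(v)\le D\ell r'+(1-\omega)\E u(t)+\omega u^*.\]
Here $t\in\mathbb R^D$ has independent coordinates whose common law depends only on $r'$ and satisfies $\Pr[|t_a|>s]\le Cr'/s$.
\end{lemma}
\begin{proof}
In one variable, $u(z)-\ell|\operatorname{Im}z|$ is subharmonic and bounded above in each half-plane, so it is at most its Poisson integral. Apply this in every variable. On the torus $|v_a|=r'$, it gives $u\le u^*+D\ell r'$, and it bounds the mean of $u$ by $\E u(t)+D\ell r'$. Here $t_a=r'(\cos\theta_a+\xi_a\sin\theta_a)$, with $\theta_a$ uniform and $\xi_a$ standard Cauchy. Finally, $u$ is plurisubharmonic, and the Poisson kernel of the polydisc at $v$ is at least $((r'-r)/(r'+r))^D\ge1-\omega$.
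\end{proof}

We apply this lemma through $R(v)=\prod_ae^{v_aW_a}$, where the $W_a$ generate the $\binom d2$ rotations of coordinate planes. If $f$ has degree $\ell$, then $f(R(v)x)$ has degree at most $\ell$ in each $v_a$. By the inverse function theorem, every real or complex rotation within distance $r\le c$ of the identity equals $R(v)$ for some $|v|_\infty\le Cr$.

\begin{lemma}[Propagation of Smallness]\label{l:prop}
Let $f$ be a vector-valued polynomial of degree at most $Cq$, and put $u=\log\|f\|$. Let $\dist(x,y)\le r$ with $1/q\le r\le\pi$, and let $\gamma$ be a great circle through $x$ with $\gamma(0)=y$. If $U\ge u(\gamma(z))$ for all complex $|z|\le2r$, then
\[U-\max_{B(y,e^{-L})}u\le CL\bigl(1+U-u(x)\bigr).\]
Every $U\ge\max_\Sp u+Cqr$ qualifies.
\end{lemma}
\begin{proof}
Put $u_s=\max_{|z|\le s}u(\gamma(z))$. For $s=e^{-2L}$, Markov's inequality and Taylor's formula give $u_s\le\max_{B(y,e^{-L})}u+1$. The three circles theorem gives $u(x)\le u_r\le(1-\omega)U+\omega u_s$, with $\omega=\log2/\log(2r/s)\ge c/L$. Rearranging proves the inequality. The last sentence follows from the half-plane bound in the previous proof.
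\end{proof}

\section{Random Nodes}\label{a:random}
\begin{proof}[Proof of Lemma~\ref{l:nondeg}]
For nonzero $f\in\Pi_{q+d}$ we have
\begin{equation}\label{e:log}
\bigl\|\log(\|f\|_\infty/|f|)\bigr\|_\mu\le Cq.
\end{equation}
Indeed, on a great circle through a maximum point, $\log|f|$ is a constant plus at most $2(q+d)$ terms $\log|1-ae^{\pm i\theta}|$ with $|a|\le1$. Each term is at most $\log2$ and has bounded $L^2$ norm. Integration in polar coordinates gives \eqref{e:log}.

Let $x$ be uniform on a cap $B$ of radius at least $\varsigma$, and let $R$ be a rotation. Since $\mu(B\triangle RB)\le C\|R-I\|$, the bound \eqref{e:log} gives
\[\log\|f\|_\infty-\E\log|f(x)|\le Cq\varsigma^{-n},\qquad \E\log|f(Rx)|-\E\log|f(x)|\le Cq\varsigma^{-n}\|R-I\|^{1/2}.\]
Put $u(v)=\log|P(R(v^1)x_1,\dots,R(v^N)x_N)|$, and use Lemma~\ref{l:growth} with $r=Ce^{-L}$ and $r'=e^{-L/2}$. Applying the two bounds to one node at a time gives
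\[\log\|P\|_\infty-\E u(0)\le CNq\varsigma^{-n},\qquad \E u(t)-\E u(0)\le CNq\varsigma^{-n}\sqrt{r'}.\]
So the nonnegative variable $\max_{|v|_\infty\le r}u(v)-u(0)$ has mean at most $CN^2q\varsigma^{-n}e^{-L/4}\le\delta\log2$. It therefore exceeds $\log2$ with probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
(a) Every cap lies between two members of a fixed family of $q^C$ caps (including the empty one) whose radii differ by at most $C/q$. Put $h=\log(q/\delta)$. Bernstein's tail bound and a union bound show that, with probability $1-\delta/3$, all caps satisfy
\[|\#(X\cap B(x,r))-N\mu(B(x,r))|\le C\bigl(\sqrt h\,(1+qr)^{n/2}+h+(1+qr)^{n-1}\bigr).\]
Since $n\ge2$, we have $n/2\le n-1$, and so $\disc(X)\le Ch$. Now apply Lemma~\ref{l:nondeg} and Theorem~\ref{t:det} with $L=\lceil Ch\rceil$.

(b) The two densities are the images of $\mu$ under $x\mapsto(x^1,\dots,x^n)$ and $x\mapsto((x^1)^2,\dots,(x^d)^2)$, where superscripts denote coordinates. Put $I=\{d\}$ for the ball. For the simplex, put $I=\{1,\dots,d\}$ and double $q$. In both cases the polynomials pull back to the space $V_0$ of elements of $\Pi_q$ that are even in each $x^a$, $a\in I$.

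Let $x_j$ be $\dim V_0$ independent uniform points. With probability $1-\delta/3$, Lemmas~\ref{l:nondeg} and~\ref{l:weights} provide Lagrange polynomials $\lambda_j\in V_0$ and weights $w_j$. The space $V=\bigoplus_{S\subseteq I}(\prod_{a\in S}x^a)V_0$ lies between $\Pi_q$ and $\Pi_{q+d}$. As its nodes take all images of the $x_j$ under sign changes $\epsilon\in\{\pm1\}^I$. Its Lagrange polynomials are
\[\lambda_{j,\epsilon}(y)=\lambda_j(y)\prod_{a\in I}\frac12\Bigl(1+\frac{y^a}{\epsilon_ax_j^a}\Bigr).\]
With probability $1-\delta/3$, all $|x_j^a|\ge c\delta/N$. The weights $w_{j,\epsilon}=w_j$ then satisfy the hypothesis of Proposition~\ref{p:flat}, because $36N^5(CN/\delta)^{2d}\le e^L$. Cap counts are sums of independent variables bounded by $2^d$, so the discrepancy bound in (a) still holds. Since $\lambda_j=\sum_\epsilon\lambda_{j,\epsilon}$, the proposition bounds the Lebesgue constant of $V_0$.

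(c) Moving each node by at most $1/q$ multiplies the discrepancy by at most $C$. Apply Lemma~\ref{l:nondeg} and Theorem~\ref{t:det}.
\end{proof}

\section{Linear Response: Deferred Proofs}\label{a:response}
\begin{proof}[Proof of Lemma~\ref{l:mono}]
Let $\pi_j:(\Pi_j,\|\cdot\|_\nu)\to(\Hc_j,\|\cdot\|_\mu)$ take the component of degree $j$, and put $B_j=\pi_j\pi_j^*$. This is a diagonal block of the inverse Gram matrix. So $\log\det B_j=F_{j-1}(\nu)-F_j(\nu)$, with $F_{-1}=0$.

For $j\le j'$, define $Z_\gamma:\Hc_j\to\Hc_{j'}$ by $Z_\gamma p=\pi_{j'}(e_\gamma^{j'-j}p)$. Multiplication by $e_\gamma^{j'-j}$ is a contraction in $L^2(\nu)$, so $Z_\gamma B_jZ_\gamma^*\preceq B_{j'}$. By Schur's lemma, $\E Z_\gamma Z_\gamma^*=aI$ and $\E Z_\gamma^*Z_\gamma=a(\alpha_{j'}/\alpha_j)I$ for some $a$. Testing on $e_\gamma^j$ gives $a\alpha_{j'}\ge\|e_\gamma^{j'}\|_\mu^2\ge1/\beta_{j'}$.

The map $\mathcal T(B)=a^{-1}\E Z_\gamma BZ_\gamma^*$ is positive and unital. Jensen's inequality at each eigenvector of $\mathcal T(B_j)$ gives $\log\det\mathcal T(B_j)\ge\operatorname{tr}\mathcal T(\log B_j)$. Therefore
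\[\frac{\log\det B_{j'}}{\alpha_{j'}}\ge\frac{\log\det B_j}{\alpha_j}-2\log\beta_{j'}.\]
Multiply by $\alpha_j\alpha_{j'}/\beta_\ell$ and sum over $0\le j\le\ell<j'\le\ell+m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:locresp}]
Fix $x$ and put $r=\eta^{-2}/m$. If $r\le1$, choose $J\ge cr^{-n}$ disjoint rotated copies $B(y_i,r)$ of $B(x,r)$. Let $\tilde H$ and $\tilde\nu_0$ be the rotated copies of $H$ and $\nu_0$ on these caps, and let them equal $0$ and $\mu$ elsewhere. Put $\tilde\nu=e^{-\tilde H}\tilde\nu_0$ and $\tilde\sigma_\ell=\sigma_\ell^{\tilde\nu}$. Then $\tilde\nu_0(\Sp)\le e^{2\ve A}$.

If $r>1$, take instead $J=1$, $y_1=x$ and $\tilde\nu=\nu$. In that case read all caps below as $\Sp$, and use monotonicity in the degree in place of Lemma~\ref{l:local}.

Put $\ell_-=q-\lceil40A/r\rceil$ and $\ell_+=q+d+\lceil40A/r\rceil$. Then $|\ell_\pm-q|\le C\eta^2mA\le\ve q$.

\emph{The excess is small.} Let $s=\sqrt\ve\,r$ and $\ell'=q+d+\lceil20A/s\rceil$. By Lemma~\ref{l:local} and \eqref{e:hyp},
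\[\int\tilde H\,d\tilde\sigma_{\ell'}\ge(1-e^{-L})J\int_{B(x,r-s)}H\,d\sigma_V^\nu\ge N\int\tilde H\,d\mu-C\sqrt\ve\,AN.\]
The measure $\tilde\sigma_{\ell'}-\tilde\sigma_{\ell_\pm}$ is nonnegative and has mass at most $C\sqrt\ve N$. So \eqref{e:excess} gives $E_{\ell_\pm}(\tilde\nu)\le C\sqrt\ve A$.

\emph{Comparison.} Let $\psi=\sum_i\kappa_m(y_i,\cdot)\in\Pi_{mL}$. Apply Lemma~\ref{l:local} at the points of the caps $B(y_i,r/2)$, and Lemma~\ref{l:kernel}(b) outside them. This gives
\[\frac1J\int\psi\,d\tilde\sigma_{\ell_-}-1\le\kappa_m*\sigma_V^\nu(x)\le\frac1J\int\psi\,d\tilde\sigma_{\ell_+}+1.\]
Also $\|\psi\|_\infty/J\le C(mLr)^n\le C\eta^{-3n}$. For $\ell=\ell_\pm$, Theorem~\ref{t:response} therefore yields
\[\frac1J\int\psi\,d\tilde\sigma_\ell=\beta_\ell-\frac{\alpha_\ell}{2J}\int\tilde H\,\Dc\psi\,d\mu+O\bigl(L\eta^{-3n}\sqrt\ve\,mAq^{n-1}\bigr),\]
and $L\eta^{-3n}\sqrt\ve\le\eta^2$. By Lemma~\ref{l:kernel}(c),
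\[\frac1J\int\tilde H\,\Dc\psi\,d\mu=\Dc(\kappa_m*H)(x)+O(A/r),\qquad|\Dc(\kappa_m*H)|\le2mLA.\]
Finally, $|\beta_\ell-N|\le C\eta^2mAq^{n-1}$ and $|\alpha_\ell-\alpha_q|\le C\ve q^{n-1}$. The total error is at most $C\eta^2mAq^{n-1}\le\eta\,mAq^{n-1}$.
\end{proof}

\section{Flatness of the Weights}\label{a:flat}
We prove Proposition~\ref{p:flat}. Rescale the weights so that $\min H=0$. Put $A=\max H$, $\bar H=\int H\,d\mu$ and $b=\disc(X)$. Since $w_j=e^{H(x_j)}\ge1$, we have $\Lambda\le Ne^{A/2}$. So it suffices to bound $A$.

Suppose that $A\ge bL^{C_*}$. The exponent $C_*=C_*(d)$ is chosen last, and no other exponent depends on it. Let $u=\frac12\log\sum_jw_j|\lambda_j|^2$, which extends $H/2$ to complex points. The Cauchy--Schwarz inequality and the definition of $b$ give
\begin{align}
|f(x)|^2&\le e^{H(x)}\sum_j|f(x_j)|^2e^{-H(x_j)}&&(f\in V),\label{e:cs}\\
\#(X\cap B(y,r))&=\bigl(1+O(b/(qr))\bigr)N\mu(B(y,r))&&(b/q\le r\le\pi).\label{e:count}
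\end{align}

\paragraph{Step 1: reduction to the nodes.}
Taking $f=1$ in \eqref{e:cs} shows that some node has $H(x_j)\le L$. Apply Lemma~\ref{l:prop} at a maximum point of $H$, and use the hypothesis of the proposition. Every node within distance $r\ge1/q$ of that point has $H(x_j)\ge A-CLqr$.

With $r=\pi$ we get $A\le CLq$, and hence $q\ge bL^{C_*-2}$. With $r=Cb/q$ and \eqref{e:count}, some node has $H(x_j)\ge A-CLb$. We therefore reach a contradiction once we prove
\begin{equation}\label{e:goal}
|H(x_j)-\bar H|\le A/4\quad\text{for all }j.
\end{equation}

\paragraph{Step 2: regularity on average.}
Let $o_r(x)$ be the maximum of $|H(x_j)-H(x)|$ over the nodes in $B(x,r)$, or zero if there are none. We claim that
\begin{equation}\label{e:reg}
\int_Bo_r\,d\mu\le CL^2\sqrt{Aqr}\,\mu(B)
\end{equation}
whenever $1/q\le r\le A/(qL^2)$ and $B$ is a cap of radius at least $\min\{A/q,\pi\}$.

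The number $U(x)=\max_{|v|_\infty\le Cr}u(R(v)x)$, with $v$ complex, qualifies in Lemma~\ref{l:prop}. It dominates both $u(x)$ and $u(x_j)$. The hypothesis of the proposition then gives $o_r\le CL(1+U-u)$. By Lemma~\ref{l:growth} with $r'=\sqrt{Ar/q}$,
\[U(x)\le\E u(R(t)x)+C\sqrt{Aqr}.\]
A rotation $R(t)$ changes the average of $u$ over $B$ by at most $\min\{A,Cq|t|\}$. The expectation of this is at most $CLqr'$, which proves \eqref{e:reg}.

\paragraph{Step 3: flatness at large scales.}
Put $\eta=L^{-n-2}$ and $\ve=\eta^{6d}$, and let $\nu=e^{-H}(\mu+\sum_j\delta_{x_j})$. By \eqref{e:cs}, $\sigma_V^\nu\le\mu+\sum_j\delta_{x_j}$. Its mass is $N$, so it is within $2$ of $\sum_j\delta_{x_j}$ in total variation.

Let $m\le\ve q/A$. We verify \eqref{e:hyp} for a cap $B$ of radius at least $1/m$. Put $r_0=\ve^2A/(qL^6)$. For each $y$ with $B(y,r_0)\subseteq B$, the value $H(y)$ is at most $o_{r_0}(y)$ plus the average of $H$ over the nodes in $B(y,r_0)$. Such $y$ fill all but an $O(\ve/L)$ fraction of $B$. Integrating over them and using \eqref{e:count} and \eqref{e:reg}, we get
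\[N\int_BH\,d\mu-\sum_{x_j\in B}H(x_j)\le C(\ve/L)AN\mu(B).\]
This implies \eqref{e:hyp}, since $N\mu(B)\ge c(A/\ve)^n$.

Integration by parts in the radius, with Lemma~\ref{l:kernel} and Bernstein's inequality, gives
\[\Bigl|\sum_j\kappa_m(x,x_j)-N\Bigr|\le\int_0^\pi|\kappa_m'(\theta)|\,b(b+q\theta)^{n-1}\,d\theta\le CbL^{n+1}mq^{n-1}.\]
So Lemma~\ref{l:locresp} shows that $H_m=\kappa_m*H$ satisfies $|\Dc H_m|\le C\eta mA$.

Let $m\ge2$ be a power of two, and let $x$ maximize $H_m$. By \eqref{e:D} and Lemma~\ref{l:kernel}(a),
\[\max H_m-\max H_{m/2}\le H_m(x)-\kappa_{m/2}*H_m(x)\le CL^nm^{-1}\Dc H_m(x)\le CA/L^2.\]
The same argument applies to minima. Let $m_*$ be the largest power of two with $m_*\le\ve q/A$, or $1$ if there is none. Since $H_1=\bar H$ and there are at most $L$ scales,
\begin{equation}\label{e:coarse}
|H_{m_*}-\bar H|\le CA/L.
\end{equation}

\paragraph{Step 4: good caps are dense.}
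Put $r_1=A/(qL^{2d+4})$ and $r_2=\min\{\pi,100/m_*\}$. Then $r_2/r_1\le L^{2d+5}/\ve$. Let $\Gc_+$ be the set of $y$ such that all nodes in $B(y,r_1)$ have $H\le\bar H+A/20$. Define $\Gc_-$ likewise, with $H\ge\bar H-A/20$.

By \eqref{e:reg} and Lemma~\ref{l:kernel}(a), $\int_{B(x,r_2)}\kappa_{m_*}(x,\cdot)\,o_{r_1}\,d\mu\le CA/L$. Average $H\pm o_{r_1}$ against this kernel and use \eqref{e:coarse}. It follows that every cap of radius $r_2$ meets both $\Gc_+$ and $\Gc_-$.

\paragraph{Step 5: barriers.}
Set
\[\vartheta=(\ve L^{-2d-5})^{n+1},\quad\eta'=\vartheta/L,\quad\ve'=\eta'^{6d},\quad\rho=\eta'\ve'^3,\quad m=\lceil800/r_1\rceil,\quad a=\ve'^3q/m.\]
The first four numbers are fixed negative powers of $L$, and $AL^{-C}\le a\le AL^{-4}$. Let $\mathcal P_\pm$ be the $(r_1/4)$-neighborhood of $\Gc_\pm$, and put $\nu_\pm=\exp(\pm a1_{\mathcal P_\pm})\mu$. We claim that
\begin{equation}\label{e:barrier}
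\begin{aligned}
\tau_V^{\nu_+}(x)&\le(1-\rho)N&&\text{if }\dist(x,\Gc_+)\ge r_1/2,\\
\tau_V^{\nu_-}(x)&\ge(1+\rho)N&&\text{if }\dist(x,\Gc_-)\ge r_1/2.
\end{aligned}
\end{equation}

Choose $y\in\Gc_\pm$ within $r_2$ of $x$. Put $B'=B(y,r_1/8)$ and $\nu'_\pm=\exp(\pm a1_{B'})\mu$. Up to a constant factor, these measures are $a$-admissible. We apply Lemma~\ref{l:locresp} with parameters $\eta',a,m$, using the space $\Pi_{q+d}$ for $\nu_+'$ and $\Pi_q$ for $\nu_-'$. Both spaces have dimension $N(1+O(1/q))$.

To check \eqref{e:hyp}, put $s=\ve'^{3/2}/m$. At distance more than $s$ from $\partial B'$, compare with a multiple of $\mu$ by Lemma~\ref{l:local}. The leverage measure has density at least $(1-C\ve'^{3/2})N$ there. The excluded layer has measure at most $C\ve'^{3/2}m^{-n}$. So \eqref{e:hyp} holds.

By Lemma~\ref{l:kernel}(c), $\Dc(\kappa_m*1_{B'})(x)\le-cr_1^nr_2^{-n-1}\le-c\vartheta m$. This main term dominates the error in Lemma~\ref{l:locresp}. Hence the $\kappa_m$-average of the leverage measure at $x$ is at most $(1-2\rho)N$ for $\nu_+'$, and at least $(1+2\rho)N$ for $\nu_-'$. By Lemma~\ref{l:kernel}(b), some $x'\in B(x,r_1/8)$ satisfies
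\[\tau_{q+d}^{\nu_+'}(x')\le(1-\rho)N,\qquad\text{respectively}\qquad\tau_q^{\nu_-'}(x')\ge(1+\rho)N.\]
The shortest rotation from $x'$ to $x$ maps $B'$ into $\mathcal P_\pm$. Monotonicity in the measure and in the space now gives \eqref{e:barrier}.

\paragraph{Step 6: counting level sets.}
Put $r_3=bL/(\rho q)$ and $\Delta=L^2qr_3$. By \eqref{e:count}, caps of radius $r_3$ contain their share of the nodes up to a factor $1\pm\rho/4$. For large $C_*$ we have $r_3\le r_1/4$ and $\lceil4L/\rho\rceil\Delta\le A/20$. Define
\[S_t=\{x_j:H(x_j)\le t\},\qquad\Omega_t=\bigcup_{x_j\in S_t}B(x_j,r_3).\]
Integrating the cap counts over $\Omega_t$ and over its complement gives
\begin{equation}\label{e:vol}
|S_t|\le(1+\rho/4)N\mu(\Omega_t),\qquad(1-\rho/4)N\mu(\Omega_t^c)\le N-|S_t|.
\end{equation}
Take $\nu=\nu_+$ if $t\ge\bar H+A/5$, and $\nu=\nu_-$ if $t\le\bar H-A/5$. In both cases we claim that
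\begin{equation}\label{e:rank}
\sigma_V^\nu(\Omega_t)\le|S_{t+\Delta}|+e^{-L}.
\end{equation}
The polynomials vanishing on $S_{t+\Delta}$ have codimension $|S_{t+\Delta}|$ in $V$. So it suffices to show that each such $f$ with $\|f\|_\nu=1$ has $\int_{\Omega_t}|f|^2d\nu\le e^{-2L}$.

First we show that $\sum_j|f(x_j)|^2e^{-H(x_j)}\le e^{L-t-\Delta}$. For $\nu_+$ this follows from $|f|^2\le\beta_{q+d}$. For $\nu_-$, consider any $x$ at distance at least $r_1/2$ from $\Gc_-$. Lemma~\ref{l:local} provides $\chi$ of degree at most $q$ with $0\le\chi\le1=\chi(x)$ and $\|\chi f\|_\mu^2\le2$. Thus $|f(x)|^2\le2\beta_{2q+d}$. At the remaining nodes, $|f|^2\le\beta_{q+d}e^a$ and $H\ge\bar H-A/20\ge t+\Delta+a$. This proves the bound.

By \eqref{e:cs} and the hypothesis, $|f|^2\le e^{2L+H(x_j)-t-\Delta}$ on $B(x_j,e^{-L})$. Let $x_j\in S_t$ and $x\in B(x_j,r_3)$. Apply Lemma~\ref{l:prop} with $U=Cqr_3$. For $\nu_+$ apply it to $f$. For $\nu_-$ apply it to $\chi f$, which is possible because $\dist(\Omega_t,\Gc_-)\ge r_1/2$. We get
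\[\log|f(x)|\le Cqr_3-\frac cL\bigl(\Delta+t-H(x_j)\bigr)\le-L-\frac cL\bigl(t-H(x_j)\bigr).\]
The density of $\nu$ exceeds one only when $\nu=\nu_+$ and $x\in\mathcal P_+$. There $t-H(x_j)\ge A/10$, which absorbs the factor $e^a$. This proves \eqref{e:rank}.

For $t\le\bar H-A/5$, combine \eqref{e:barrier}, \eqref{e:vol} and \eqref{e:rank}. They give
\[|S_{t+\Delta}|\ge(1+\rho/2)|S_t|.\]
If $S_{\bar H-A/4}$ were nonempty, $\lceil4L/\rho\rceil$ iterations would produce more than $N$ nodes.

For $t\ge\bar H+A/5$, every point of $\Omega_t^c$ is within $r_3$ of a node with $H>t$. So it is at distance at least $r_1/2$ from $\Gc_+$. By \eqref{e:rank}, $N-|S_{t+\Delta}|\le\sigma_V^{\nu_+}(\Omega_t^c)+e^{-L}$. Then \eqref{e:barrier} and \eqref{e:vol} give
\[N-|S_{t+\Delta}|\le(1-\rho/2)(N-|S_t|).\]
After $\lceil4L/\rho\rceil$ iterations, no node has $H>\bar H+A/4$. This proves \eqref{e:goal} and the proposition. \qed

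\section{Lower Bound: Proof of Theorem~\ref{t:lower}}\label{a:lower}
Suppose $\dist(x_i,y_i)\le e^{-L}$ for all $i$. Then $P(Y)/P(X)=\det[\lambda_j(y_i)]$, and Bernstein's inequality gives $|\lambda_j(y_i)-\delta_{ij}|\le(q+d)\Lambda e^{-L}$. So the determinant has modulus at most $(1+N(q+d)\Lambda e^{-L})^N$. This is at most $2$ when $L\ge\log\Lambda+C\log q$.

For the discrepancy, take $L=\lceil C_0\log q\rceil$, $\eta=1/L$, $\ve=\eta^{6d}$ and $A=2(L+\log\Lambda)/\ve$. We show that $\disc(X)\le CA/\ve$. Since $\disc(X)\le Cq$ always holds, we may assume $A\le\ve q$. Let $m_*$ be the largest power of two with $m_*\le\ve q/A$.

The measure $\nu=\mu+\Lambda^2\sum_j\delta_{x_j}$ is admissible with $H=0$. We have $\tau_V^\nu\le1$, and each atom of $\sigma_V^\nu$ has mass at most one. So $\sigma_V^\nu$ is again within $2$ of $\sum_j\delta_{x_j}$ in total variation. By Lemma~\ref{l:locresp}, the signed measure $\xi=\sum_j\delta_{x_j}-N\mu$ satisfies $\|\kappa_m*\xi\|_\infty\le CmAq^{n-1}$ for $m\le m_*$.

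For powers of two $m\le m_*$, put $\Psi_m=\kappa_m*\kappa_{2m}*\dots*\kappa_{m_*}$, so that $\Psi_1=1$. For a cap $B$ of radius $r$ and $m<m_*$,
\[\Bigl|\int(\Psi_{2m}-\Psi_m)*1_B\,d\xi\Bigr|\le\|\kappa_{2m}*\xi\|_\infty\int|1_B-\kappa_m*1_B|\,d\mu\le CA(qr)^{n-1}.\]
Summing over $m$ gives $|\int\kappa_{m_*}*1_B\,d\xi|\le CLA(qr)^{n-1}$.

Up to an error $e^{-2L}$, the function $1_B$ lies between the $\kappa_{m_*}$-smoothings of the concentric caps of radii $r\pm100/m_*$. Since $q/m_*\le2A/\ve$, we conclude that
\[|\xi(B)|\le C(A/\ve)(A/\ve+qr)^{n-1}.\]
This is the required bound. \qed

\end{document}
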